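# No Finite Sampling Theorem for Deep or Wideband Implicit Neural Representations Trained with Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** An implicit neural representation (INR) models an image as a ReLU network applied to Fourier features of the spatial coordinates. Najaf and Ongie asked how many samples make such an image the minimizer of the weight decay training problem. They conjectured an answer for one hidden layer and left deeper networks open. We show that in a broad regime no finite number suffices. At every depth, and for every nonnegative INR image that is not bandlimited, there is a feature bandwidth beyond which no finite set of linear measurements makes the image a minimizer for wide networks. With one hidden layer the image may have any sign. With three or more hidden layers, the failure extends to random 2D and 3D teachers that have exactly the student's depth and bandwidth. The cause is a gap between the cost of representing an image exactly and the cost of approximating it. For wide random shallow teachers, one surplus frequency already prevents recovery, and lowering the exponent of the penalty below two restores it. Modified weight decay fails on such teachers with no surplus at all.

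## I. Introduction

In magnetic resonance imaging and related inverse problems, the unknown is a function on a continuous domain, and the data are finitely many linear functionals of it. An implicit neural representation (INR) models the unknown by a neural network of the spatial coordinates. A widely used design feeds Fourier features into a ReLU network [3]. The user must choose the width, the depth and the feature bandwidth without knowing the image. A sampling theorem for INRs should therefore say that an image realized by a small "teacher" network is returned exactly when a larger "student" network is fitted to enough samples.

Najaf and Ongie [1] began such a theory. For one hidden layer and bandwidth $K_0$, they showed that a single-unit image uniquely minimizes a modified weight decay penalty once all frequencies up to $3K_0$ are sampled. They conjectured that standard weight decay does the same, and that cutoff $3WK_0$ suffices for $W$ units under either penalty. They also asked whether the failures of the modified penalty in their experiments are due to the optimizer or to the penalty, and they proposed deeper networks as the next step. Their sequel [2] treats positive sums of units for four fixed features and a third penalty, and leaves standard weight decay open.

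These conjectures are consistent with what is known for ordinary shallow ReLU networks. There, weight decay induces a sparsity-promoting norm [4]–[6], and dual certificates give recovery results from point samples [8]–[10]. The function space theory defines the cost of a function by limits of approximating networks [4], [5], [7]. For shallow networks on $\mathbb R^d$ with a free linear term, this relaxed cost agrees with the exact cost on finite networks [5, Example 1].

Our main observation is that Fourier features separate the two costs, as in the Lavrentiev phenomenon of the calculus of variations [11], and that any such separation rules out recovery from finitely many measurements. We show that the separation occurs at every depth and for every nonnegative image that needs super-resolution, once the bandwidth is large (Theorem 1). For deep networks it is not an artifact of a mismatched student, since it holds for random teachers with the student's own depth and bandwidth (Theorem 2 and Corollary 1). We then study random shallow teachers under standard, sub-quadratic and modified weight decay (Theorems 3 and 4). In particular, the conjectures of [1] are false for both penalties, and no larger cutoff repairs them.

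## II. Problem Formulation

Images are continuous functions on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. We write $\|\cdot\|$ for the $L^2$ norm and $f_\pm=[\pm f]_+$. Let $\mathcal T_n$ be the space of real trigonometric polynomials with frequencies $\|k\|_\infty\le n$, and let $P_n$ be the orthogonal projection onto it. A function is *bandlimited* if it lies in some $\mathcal T_n$.

### A. INR Architecture

The features $\gamma$ of [1] form an orthonormal basis of $\mathcal T_{K_0}$. We can therefore identify a first-layer weight vector $w$ with $\tau=w^\top\gamma\in\mathcal T_{K_0}$, and $\|w\|_2=\|\tau\|$. An INR of *depth* $L$ and *bandwidth* $K_0$ has $L$ hidden layers:
$$f_\theta=G(\tau_1,\dots,\tau_m),\qquad G(u)=A_L\big[A_{L-1}\cdots[A_1[u]_+]_+\cdots\big]_+ . \tag{1}$$
Here $\tau_i\in\mathcal T_{K_0}$, $A_L$ is a row vector, and we call $G$ the *head*. The *width* is the size of the largest hidden layer. For $L=1$ this is the model $\sum_i a_i[\tau_i]_+$ of [1].

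### B. Weight Decay and Exact Recovery

Standard weight decay is
$$R(\theta)=\tfrac12\Big(\sum_i\|\tau_i\|^2+\sum_\ell\|A_\ell\|_F^2\Big).$$
Put $S(\theta)=(\sum_i\|\tau_i\|^2)^{1/2}\prod_\ell\|A_\ell\|_F$ and $\kappa(t)=\frac{L+1}{2}t^{2/(L+1)}$. Then $R\ge\kappa(S)$, with equality after rescaling the layers.

For $L=1$, generalized weight decay [1] replaces $\|\tau_i\|$ by a weighting $\eta(\tau_i)$. *Modified weight decay* at cutoff $K$ uses $\eta(\tau)=\|P_K[\tau]_+\|$.

A *measurement* is any continuous linear map $\Lambda:C(\mathbb T^d)\to\mathbb R^M$. This covers Fourier samples, pixel values and line integrals, and $\Lambda$ may be designed with knowledge of $f$. The training problem is
$$\min_\theta R(\theta)\quad\text{s.t.}\quad\Lambda f_\theta=\Lambda f, \tag{2}$$
over networks of a given depth, bandwidth and width. A *function space minimizer* is a function $f_\theta$ with $\theta$ a global minimizer.

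**Definition 1.** A realizable image $f$ is *unrecoverable* at depth $L$ and bandwidth $K_0$ if, for every measurement $\Lambda$, there is a width $W_0$ such that $f$ is not a function space minimizer of (2) at any width $\ge W_0$.

This is stronger than non-uniqueness: an unrecoverable image does not even tie for the minimum.

## III. Theory

Proofs of the lemmas and theorems are in the Appendix.

### A. A Cost Gap Rules Out Recovery

Allowing all finite widths, define the exact and relaxed costs
$$E_{L,K_0}(f)=\inf\{R(\theta):f_\theta=f\},\qquad \bar E_{L,K_0}(f)=\lim_{\epsilon\to0}\inf\{R(\theta):\|f_\theta-f\|_\infty\le\epsilon\}.$$

**Lemma 1.** *If $\bar E_{L,K_0}(f)<E_{L,K_0}(f)<\infty$, then $f$ is unrecoverable. For $L=1$ one may take $W_0=M$, and the statement also holds for generalized weight decay.*

The proof shows that the infimum of (2) over all widths is at most $\bar E(f)$, so the deficit does not shrink as data are added. Moreover, networks that match $f$ up to cutoff $K$ with a fixed deficit must have width tending to infinity with $K$. Otherwise a subsequence would converge to an exact representation cheaper than $E(f)$.

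### B. Finite Networks Pay for Edges

A *piece* of a realizable image $f$ is a trigonometric polynomial that agrees with $f$ on a nonempty open set. There are finitely many pieces. Define
$$\nu(f)=\|f_+\|+\|f_-\|,\qquad Z_f=\{\alpha f_+-\beta f_-:0\le\alpha,\beta\le1\},$$
and let $\Delta(f)$ be the largest $L^2$ distance from a piece of $f$ to $Z_f$.

**Lemma 2.** *For every $L$ and $K_0$, every realizable $f$ and every piece $v$ of $f$,*
$$E_{L,K_0}(f)\ge\kappa\Big(\sqrt{\nu(f)^2+\Delta(f)^2/9}\Big),\qquad E_{L,K_0}(f)\ge\kappa(\|v\|).$$
*Moreover, $\Delta(f)>0$ unless $f$ is bandlimited.*

The proof uses the path expansion of a ReLU network [12]. By analyticity, a finite network that equals $v$ on an open set must synthesize $v$ on the whole torus. It pays for $v$ even where $v$ is not displayed.

### C. Infinite-Width Limits Do Not

**Lemma 3.** *Let $f$ be realizable at depth $L$ with some bandwidth. If $L\ge2$, assume $f\ge0$. Then*
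$$\lim_{K_0\to\infty}\bar E_{L,K_0}(f)=\kappa(\nu(f)).$$

For nonnegative images the limit is a function of the $L^2$ norm alone, so edges become free. The mechanism is the identity $[p\tau]_+=p[\tau]_+$ for $p\ge0$. A multiplier $p$ concentrated near $\{\tau=0\}$ creates the edge with a unit of small norm. The remainder needs infinitely many units but costs little more than its $L^2$ size.

### D. Impossibility of Exact Recovery

Lemmas 1–3 give our main result.

**Theorem 1.** *Let $d,L\ge1$, and let $f$ be any image that is realizable at depth $L$ with some bandwidth and is not bandlimited. If $L\ge2$, assume $f\ge0$. Then there is a $K^*$ such that $f$ is unrecoverable at depth $L$ and every bandwidth $K_0\ge K^*$.*

The threshold $K^*$ does not depend on the measurements. Failure therefore persists when the sampling cutoff is arbitrarily large compared with $K_0$. If every layer has an unpenalized bias, the theorem holds at all depths with no sign assumption (Appendix F).

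In Theorem 1 the student has more bandwidth than the teacher uses. Deep networks fail without this surplus. Given a head $G$ on $\mathbb R^m$, fix finitely many hyperplanes through the origin such that $G$ is linear on each of their chambers. A map $u:\mathbb T^d\to\mathbb R^m$ is *in general position* if it avoids every intersection of these hyperplanes that has codimension greater than $d$. Throughout, $s=2d+3$.

**Theorem 2.** *Let $G$ be a head of depth $L_0$, and let $u\in C^\infty(\mathbb T^d;\mathbb R^m)$ be such that $G(u)$ is nonnegative and not smooth. Suppose that either*

1. *$L>L_0$, or*
2. *$L=L_0\ge1+\lceil\log_2(d+1)\rceil$ and $u$ is in general position.*

*Then there are $\delta>0$ and $K^*$ with the following property. For every $K_0\ge K^*$ and every $\tau\in\mathcal T_{K_0}^m$ with $\|\tau-u\|_{C^s}<\delta$, the image $G(\tau)$ is unrecoverable at depth $L$ and bandwidth $K_0$.*

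**Corollary 1.** *Let $d\in\{2,3\}$, and let $G\ge0$ be a head of depth $L\ge3$. Let $u$ have independent Gaussian coefficients in the real Fourier basis, with mean zero and positive variances that decay faster than every power of the frequency. Almost surely, if $G(u)$ is not smooth, then the teacher $G(P_{K_0}u)$ is unrecoverable at depth $L$ and bandwidth $K_0$ for all large $K_0$.*

This teacher has exactly the student's depth and bandwidth, and its first-layer weights have a density. For deep INRs, discarding a null set of teachers therefore cannot rescue a sampling theorem.

## IV. Shallow Teachers at Small Bandwidth

Large bandwidth is not needed for failure. In any dimension, the single unit $[\cos(2\pi x_1)-b]_+$ with $b<1$ close to $1$ is unrecoverable at every depth and every $K_0\ge2$ (Appendix G). This includes the bandwidth used in the exact recovery experiments of [1].

For wide teachers such behavior is typical. Let $d\ge2$, $K_1\ge1$ and
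$$f=\sum_{i=1}^W a_i[\tau_i]_+. \tag{3}$$
The $a_i$ are fixed and nonzero. The $\tau_i$ are drawn independently and uniformly from the unit sphere of $\mathcal T_{K_1}$, conditioned to change sign. Students in this section have depth one.

### A. One Surplus Frequency

**Theorem 3.** *Let $f$ be as in (3), and let $K_1<K_0<2K_1$.*

(a) *With probability at least $1-e^{-cW}$, where $c=c(d,K_1)>0$, the image $f$ is unrecoverable at bandwidth $K_0$.*

(b) *Replace $R$ by $R_q=\frac12\sum_j(|b_j|^q+\|\sigma_j\|^q)$ for a student $\sum_jb_j[\sigma_j]_+$, where $0<q<2$. Almost surely there is a finite $K$ such that $f$ is the unique function space minimizer for $\Lambda=P_K$ at every width $\ge W$.*

The image is thus determined by finitely many samples, and the exponent $2$ of weight decay is exactly where recovery breaks. Concave penalties are classical in compressed sensing [13], and were used in [14] to find sparsest ReLU interpolants of point data.

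### B. Modified Weight Decay

**Theorem 4.** *Let $d\in\{2,3\}$ and $K_0=K_1$, and let $f$ be as in (3) with $1\le|a_i|\le A$. With probability at least $1-CW^{-(4-d)/8}$, where $C=C(d,K_0,A)$, the following holds for all cutoffs $K\ge K_0$ simultaneously. Under modified weight decay with $\Lambda=P_K$, the image $f$ is not a function space minimizer at any width $\ge(2K+1)^d$.*

For wide teachers, this answers the question of [1]: the failure is caused by the penalty, and a perfect optimizer would not remove it.

## V. Conclusion

With Fourier features, an image can be strictly cheaper to approximate than to represent, and then no amount of data makes weight decay return it. This happens for every nonnegative INR image that is not bandlimited once the bandwidth is large. It also happens for typical deep teachers at their own architecture. Exact sampling theorems must therefore restrict the student's width, restrict its depth and bandwidth, or change the penalty.

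Our results concern exactness and do not preclude accurate approximate recovery. The thresholds $K^*$ are not explicit. We have not treated penalized biases, or sign-changing images in Theorem 1 for deep networks without biases. We also make no claim about generic shallow teachers under standard weight decay when $K_0=K_1$.

## Appendix

Placing two networks side by side adds their functions and their costs. Hence $E$ and $\bar E$ are subadditive. Both are multiplied by $|t|^{2/(L+1)}$ when $f$ is multiplied by $t$, and $\bar E$ is lower semicontinuous under uniform convergence. For $L=1$, $E(g)$ is the infimum of $\sum_j|b_j|\eta(\sigma_j)$ over representations $g=\sum_jb_j[\sigma_j]_+$, where $\eta(\sigma)=\|\sigma\|$ for standard weight decay.

For standard weight decay we write $\|g\|_{(n)}=\bar E_{1,n}(g)$. By lower semicontinuity, its triangle inequality extends to uniformly convergent series and Riemann integrals. It is nonincreasing in $n$, and we denote its limit by $\|g\|_{(\infty)}$.

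### A. Proof of Lemma 1

The realizable functions form a vector space $V$ containing $f$. Choose $g_1,\dots,g_k\in V$ whose images form a basis of $\Lambda V$. Take networks $\theta_n$ with $f_{\theta_n}\to f$ uniformly and $R(\theta_n)\to\bar E(f)$. Then $\Lambda(f-f_{\theta_n})=\sum_jt_{n,j}\Lambda g_j$ with $t_{n,j}\to0$.

The function $f_{\theta_n}+\sum_jt_{n,j}g_j$ satisfies the constraint and is realized at cost $\bar E(f)+o(1)$. For large $n$ this is less than $E(f)$, which bounds from below the cost of every network realizing $f$. Padding with zero weights covers all larger widths.

If $L=1$ and there are more than $M$ units, their measurement vectors are linearly dependent. Move the outer weights along this dependence, in a direction that does not increase $\sum_j|b_j|\eta(\sigma_j)$, until one weight vanishes. Repeating leaves at most $M$ units. ∎

### B. Proof of Lemma 2

Let $f=f_\theta$, $S=S(\theta)$ and $\nu=\nu(f)$, and discard units with $\tau_i=0$. For a path $\pi$ from first-layer unit $i$ to the output, put $\sigma_\pi=\tau_i/\|\tau_i\|$. Let $c_\pi$ be $\|\tau_i\|$ times the product of the weights on the path. Then
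$$f(x)=\sum_\pi c_\pi\epsilon_\pi(x)\sigma_\pi(x),\qquad\sum_\pi|c_\pi|\le S, \tag{4}$$
where $\epsilon_\pi(x)\in\{0,1\}$ records whether all neurons on $\pi$ are active. The inequality is submultiplicativity of the Frobenius norm, applied to the matrices of absolute values.

Freezing the pattern $(\epsilon_\pi)$ gives finitely many trigonometric polynomials $v_\epsilon$. The closed sets $\{f=v_\epsilon\}$ cover the torus, so every nonempty open set contains an open subset on which $f$ equals some $v_\epsilon$. By analyticity, every piece $v$ is one of the $v_\epsilon$. In particular $\|v\|\le S$.

Let $e_\pm=f_\pm/\|f_\pm\|$, with $e_\pm=1$ if $f_\pm=0$. Let $e_\pi$ be $e_+$ or $e_-$ according to the sign of $c_\pi$. An active path has $\sigma_\pi>0$, so
$$f_\pm\le\sum_{\pm c_\pi>0}|c_\pi|[\sigma_\pi]_+. \tag{5}$$
For unit vectors $\sigma$ and $e\ge0$,
$$\langle[\sigma]_+,e\rangle=\tfrac12\langle|\sigma|,e\rangle+\tfrac12\langle\sigma,e\rangle\le1-\tfrac14\|\sigma-e\|^2.$$
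Pairing (5) with $e_\pm$ and adding gives $\nu\le S-\frac14\sum_\pi|c_\pi|\|\sigma_\pi-e_\pi\|^2$. Thus $S\ge\nu$, and by Cauchy–Schwarz,
$$\sum_\pi|c_\pi|\|\sigma_\pi-e_\pi\|\le2\sqrt{S(S-\nu)}.$$
Every piece is therefore within this distance of some $\alpha e_+-\beta e_-$ with $0\le\alpha\le S_+$ and $0\le\beta\le S_-$, where $S_\pm=\sum_{\pm c_\pi>0}|c_\pi|$.

By (5), $S_\pm\ge\|f_\pm\|$. Truncating $\alpha$ and $\beta$ at $\|f_+\|$ and $\|f_-\|$ thus moves this function by at most $S-\nu$ and places it in $Z_f$. Hence $\Delta(f)\le3\sqrt{S(S-\nu)}\le3\sqrt{S^2-\nu^2}$. Both bounds now follow from $R\ge\kappa(S)$.

Finally, suppose $\Delta(f)=0$ and $f\ne0$. If $f$ has one sign, a piece taken inside $\{f\ne0\}$ is a multiple of $f$, so it equals $f$. Otherwise there are pieces $v=f_+-\beta f_-$ and $v'=\alpha f_+-f_-$ with $\alpha,\beta\in[0,1]$. On $\{f<0\}$ we have $v=\beta v'$, so this holds everywhere. On $\{f>0\}$ it forces $\alpha\beta=1$, so $f=v$. In both cases $f$ is bandlimited. ∎

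### C. Shallow Estimates

**Lemma 4.** *The following hold with $C=C(d)$.*

(a) *Every $g\in\mathcal T_n$, $n\ge1$, can be written as $g=\int h(y)[\rho(\cdot-y)]_+\,dy$ with $h$ continuous, $\rho\in\mathcal T_1$, and*
$$\|h\|_1\|\rho\|\le Cn^{d+2}\|g\|_1,\qquad\|h\|_1\|[\rho]_+\|\le Cn^{d/2}\|g\|_1.$$
*Consequently $\|g\|_{(1)}\le C\|g\|_{C^s}$ for every smooth $g$.*

(b) *If $p\in\mathcal T_1$ and $\tau\in\mathcal T_n$, then $\|[p]_+[\tau]_+\|_{(n+1)}\le4\|p\|_\infty\|\tau\|_\infty$.*

(c) *If $\chi\ge0$ is smooth and $\tau$ is bandlimited, then $\|\chi[\tau]_+\|_{(\infty)}\le\|\chi\tau\|$. In particular $\|\chi\|_{(\infty)}\le\|\chi\|$, and $\|g\|_{(\infty)}\le3\|g\|_\infty$ for every smooth $g$.*

(d) *Let $H(z)=B_L[\cdots[B_1z]_+\cdots]_+$ have $L-1$ hidden layers, so that $H$ is linear if $L=1$. Then*
$$\bar E_{L,n}\big(H(g_1,\dots,g_m)\big)\le\kappa\Big(\prod_\ell\|B_\ell\|_F\sum_i\|g_i\|_{(n)}\Big).$$
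*In particular $\bar E_{L,n}(g)\le\kappa(\|g\|_{(n)})$ if $g\ge0$.*

*Proof.* (a) Put $r=1/(2\pi\sqrt d\,n)$ and $\rho=r^2-\sum_k\sin^2(\pi x_k)$. Then $[\rho]_+$ is supported in $|x|\le r/2$, with $\|[\rho]_+\|_1\ge cr^{d+2}$ and $\|[\rho]_+\|\le Cr^{2+d/2}$. Let $\phi=[\rho]_+/\|[\rho]_+\|_1$. Bernstein's inequality in $L^1$ gives $\|g-\phi*g\|_1\le\frac12\|g\|_1$ on $\mathcal T_n$.

By a Neumann series, $g=\phi*g'$ with $g'\in\mathcal T_n$ and $\|g'\|_1\le2\|g\|_1$. Take $h=g'/\|[\rho]_+\|_1$. For smooth $g$, apply this to each real Fourier mode and use $|\hat g[k]|\le C(1+|k|)^{-s}\|g\|_{C^s}$.

(b) Checking the four sign cases shows that
$$2[p]_+[\tau]_+=[p\tau]_++p[-\tau]_++\tau[p]_+.$$
With $\alpha=\|p\|_\infty$ and $\beta=\|\tau\|_\infty$,
$$p[-\tau]_+=[-(p+\alpha)\tau]_+-[-\alpha\tau]_+,\qquad\tau[p]_+=[(\tau+\beta)p]_+-[\beta p]_+.$$
These five units lie in $\mathcal T_{n+1}$, and their norms sum to at most $7\alpha\beta$.

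(c) Let $\tau\in\mathcal T_k$ and let $g$ be smooth. Approximate $g$ by networks of bandwidth one, and apply (b) to each unit. Together with (a), this gives $\|g[\tau]_+\|_{(k+1)}\le C\|g\|_{C^s}\|\tau\|_\infty$.

Now put $p_n=P_n\chi+\|\chi-P_n\chi\|_\infty$. Then $p_n\ge0$, $p_n\to\chi$ in $C^s$, and
$$\chi[\tau]_+=[p_n\tau]_++(\chi-p_n)[\tau]_+.$$
The first term costs at most $\|p_n\tau\|\to\|\chi\tau\|$, and the cost of the second tends to zero. For the last two claims take $\tau=1$ and write $g=(g+\|g\|_\infty)-\|g\|_\infty$.

(d) Take $t_i>\|g_i\|_{(n)}$. Approximate $g_i$ uniformly by $\sum_jb_{ij}[\sigma_{ij}]_+$, balanced so that $\sum_jb_{ij}^2=\sum_j\|\sigma_{ij}\|^2<t_i$. Use all the $\sigma_{ij}$ as a first layer, and absorb the matrix formed by the $b_{ij}$ into $B_1$. The resulting network has $S\le\prod_\ell\|B_\ell\|_F\sum_it_i$, and it approximates $H(g_1,\dots,g_m)$ uniformly. Rescale it so that $R=\kappa(S)$. For the last claim take all $B_\ell=1$. ∎

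### D. Localization and Proof of Lemma 3

Let $F$ be a ReLU network on $\mathbb R^m$. For each $z$ there is an $r(z)>0$ such that
$$F(z+y)=F(z)+F_z(y)\qquad(|y|<r(z)).$$
Here $F_z$ is obtained by replacing each neuron by the identity, zero or a ReLU, according as its input at $z$ is positive, negative or zero. There are finitely many functions $F_z$, and they are positively homogeneous. Since $t=[t]_+-[-t]_+$, each is a bias-free ReLU network with as many hidden layers as $F$, or with any larger number.

**Lemma 5.** *Let $h:\mathbb T^d\to\mathbb R^m$ be continuous, and let $U_x$ be an open neighborhood of each $x$. There are a finite smooth partition of unity $(\chi_j)$, points $x_j$ with $\{\chi_j\ne0\}\subset U_{x_j}$, and a division of the indices into groups $J$, such that for all $h'$ uniformly close enough to $h$,*
$$F(h')=\sum_j\chi_jF(h(x_j))+\sum_JF_J(z_J),\qquad z_J=\sum_{j\in J}\chi_j\,(h'-h(x_j)). \tag{6}$$
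*Each $F_J$ is one of the $F_{h(x)}$. The number of groups is bounded in terms of $F$ and $d$ only.*

*Proof.* Shrink $U_x$ so that $|h-h(x)|<r(h(x))/2$ on it. Take a grid with an even number $Q$ of points per axis. Let $(\chi_j)$ be subordinate to the open cubes of side $2/Q$ centered at the grid points. For large $Q$, each cube lies in some $U_{x_j}$.

If $\|h'-h\|_\infty<\min_jr(h(x_j))/2$, homogeneity gives
$$\chi_jF(h')=\chi_jF(h(x_j))+F_{h(x_j)}\big(\chi_j(h'-h(x_j))\big).$$
Group the indices by the function $F_{h(x_j)}$ and by the parities of the grid coordinates. Cubes in one group are disjoint and $F_J(0)=0$, so the sum over a group can be moved inside $F_J$. ∎

*Proof of Lemma 3.* The lower bound follows from $S(\theta)\ge\nu(f_\theta)$ and the continuity of $\nu$.

For the upper bound write $f=F(h)$, where $h=[\tau]_+$ and $F$ has $L-1$ hidden layers. Fix $\epsilon>0$. Choose $U_x$ so that on it $f$ and each $\tau_i$ stay within $\epsilon$ of their values at $x$, and each $\tau_i$ with $\tau_i(x)\ne0$ keeps its sign. Apply (6) with $h'=h$.

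The $i$th coordinate of $z_J$ is
$$\sum_{j\in J:\ \tau_i(x_j)>0}\chi_j\,(\tau_i-\tau_i(x_j))\;+\;\chi\,[\tau_i]_+,\qquad\chi=\sum_{j\in J:\ \tau_i(x_j)=0}\chi_j.$$
The first term is smooth and bounded by $\epsilon$, and $|\chi\tau_i|\le\epsilon$. By Lemma 4(c), this coordinate has $\|\cdot\|_{(\infty)}\le4\epsilon$. By Lemma 4(d), the second sum in (6) has limiting relaxed cost at most $C\epsilon^{2/(L+1)}$, with $C$ independent of $\epsilon$.

The first sum in (6) is $g=g^+-g^-$, where $g^\pm=\sum_j\chi_jf_\pm(x_j)$ is smooth, nonnegative and within $\epsilon$ of $f_\pm$. So $\|g\|_{(\infty)}\le\nu(f)+2\epsilon$. If $L\ge2$ then $g\ge0$, and Lemma 4(d) applies. In all cases,
$$\lim_{K_0\to\infty}\bar E_{L,K_0}(f)\le\kappa(\nu(f)+2\epsilon)+C\epsilon^{2/(L+1)}.$$
Let $\epsilon\to0$. ∎

### E. Proofs of Theorem 2 and Corollary 1

Write $f=G(u)$ and $f'=G(\tau)$. The image $f'$ is realizable at depth $L$, by inserting identity layers if needed.

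*Local depth.* We claim that each $G_{u(x)}$ is a bias-free network with $L-1$ hidden layers. In case 1 this is immediate.

In case 2, let $V$ be the intersection of the hyperplanes containing $u(x)$, with $V=\mathbb R^m$ if there are none. It has codimension at most $d$. The function $G_{u(x)}$ is linear on each chamber of these hyperplanes. The linear maps on adjacent chambers agree on their common wall, and hence on $V$. So $G_{u(x)}$ is a linear function plus a homogeneous continuous piecewise linear function of at most $d$ linear forms.

Every continuous piecewise linear function $\psi$ on $\mathbb R^d$ is a ReLU network with at most $\lceil\log_2(d+1)\rceil$ hidden layers [15, Theorem 2.1]. If $\psi$ is homogeneous, the biases can be deleted, because $\psi(y)=\lim_{t\to\infty}\psi(ty)/t$. This proves the claim.

*Relaxed cost.* Fix $\epsilon>0$. Choose neighborhoods $U_x$ on which $u$ and $f$ stay within $\epsilon$ of their values at $x$. Apply Lemma 5 with $F=G$, $h=u$ and $h'=\tau$. Then
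$$z_J=z_J^0+\Big(\sum_{j\in J}\chi_j\Big)(\tau-u),$$
where $z_J^0$ is smooth, bounded by $\epsilon$ and independent of $\tau$. Also $g=\sum_j\chi_jf(x_j)$ is smooth and nonnegative.

By Lemma 4(c), there is a $K^*$ such that $\|g\|_{(K^*)}\le\|f\|+2\epsilon$ and every coordinate of $z_J^0$ has $\|\cdot\|_{(K^*)}\le4\epsilon$. By Lemma 4(a), each coordinate of $z_J-z_J^0$ has $\|\cdot\|_{(1)}\le\epsilon$ once $\delta$ is small. Lemma 4(d) now gives, for all $K_0\ge K^*$,
$$\bar E_{L,K_0}(f')\le\kappa(\|f\|+2\epsilon)+C\epsilon^{2/(L+1)}, \tag{7}$$
with $C$ independent of $\epsilon$.

*Exact cost.* Inside the open set $\{f>\frac12\max f\}$, the image $f'$ has a piece $\ell(\tau)$, where $\ell$ is one of the finitely many linear maps that make up $G$. For small $\delta$, the function $\ell(u)$ is not identically zero. It is smooth and $f$ is not, so it lies at positive distance from $Z_f=[0,1]f$.

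Let $c_0>0$ be the least such distance over all $\ell$ with $\ell(u)\not\equiv0$. As $\delta\to0$, the set $Z_{f'}$ converges to $Z_f$, $\ell(\tau)$ to $\ell(u)$, and $\nu(f')$ to $\|f\|$. So for small $\delta$ we have $\Delta(f')\ge c_0/2$, and Lemma 2 gives
$$E_{L,K_0}(f')\ge\kappa\Big(\sqrt{\|f\|^2+c_0^2/72}\Big).$$
This exceeds the right side of (7) when $\epsilon$ is small. Lemma 1 completes the proof. ∎

*Proof of Corollary 1.* Almost surely $u$ is smooth and $P_{K_0}u\to u$ in $C^s$. Let $V$ have codimension greater than $d$. The image of $u-\hat u[0]$ in $\mathbb R^m/V$ is a null set, and $\hat u[0]$ is independent of it and has a density. So $u$ avoids $V$ almost surely. Case 2 of Theorem 2 applies, since $1+\lceil\log_2(d+1)\rceil=3$. ∎

### F. Unpenalized Biases

Suppose every layer, including the first and the output, has an unpenalized bias. Let $f$ be realizable and not bandlimited, of any sign, and put $\nu_0=\|f-\int f\|$. Lemmas 1 and 5 are unchanged, and each $F_z$ is still bias-free.

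In the proof of Lemma 3, absorb the first-layer biases into $\tau$ and split $g=P_ng+(g-P_ng)$. A chain of single neurons with a large first bias realizes $P_ng$ at cost $\kappa(\|P_ng-\int g\|)$. The cost of $g-P_ng$ tends to zero by Lemma 4(a),(d). Thus $\lim_{K_0}\bar E_{L,K_0}(f)\le\kappa(\nu_0)$.

For the exact cost, let $c$ be the constant output obtained by setting all first-layer weights to zero. Secant slopes of the ReLU give (4) for $f-c$, now with $\epsilon_\pi(x)\in[0,1]$. Each piece is a constant plus some $v_\epsilon$. Absorb the sign of $c_\pi$ into $\sigma_\pi$ and put $e=(f-c)/\|f-c\|$. Then
$$\nu_0\le\|f-c\|\le\sum_\pi|c_\pi|\int[\sigma_\pi e]_+\le S-\tfrac14\sum_\pi|c_\pi|\|\sigma_\pi-e\|^2.$$
So every piece lies within $2\sqrt{S(S-\nu_0)}$ of $\operatorname{span}\{1,f\}$. Since $f$ is nonconstant, it has a nonconstant piece. That piece lies outside this span, because $f$ is not bandlimited. Hence $S-\nu_0$ is bounded below by a positive number independent of $K_0$, and Theorem 1 follows. ∎

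### G. Units with Thin Support

**Lemma 6.** *There is an $r=r(d,K_1)>0$ such that every nonzero $\tau\in\mathcal T_{K_1}$ with $\tau\le0$ on $\{|x_1|\ge r\}$ satisfies $\|[\tau]_+\|_{(K_1+1)}<\|\tau\|$.*

*Proof.* Normalize $\|\tau\|=1$ and let $p=\cos^2(\pi x_1)$. By compactness, $\|p\tau\|\le1-c$ with $c=c(d,K_1)>0$.

Take $r\le1/8$. For $|x_1|\le r$ we have $1-p=\phi(t)$, where $t=\sin(2\pi x_1)$ and $\phi(t)=\frac12(1-\sqrt{1-t^2})$. Taylor's formula gives, on the whole torus,
$$[\tau]_+=[p\tau]_++\int_0^{\sin2\pi r}\phi''(y)\big([t-y]_++[-t-y]_+\big)[\tau]_+\,dy.$$
Since $|\phi''|\le2$ on this range, Lemma 4(b) bounds the cost of the integral by $C(d,K_1)\,r$. Choose $r$ so that this is less than $c$. ∎

If such a $\tau$ is positive somewhere, it is a piece of $[\tau]_+$. Lemmas 2 and 4(d) then give
$$\bar E_{L,K_0}([\tau]_+)<\kappa(\|\tau\|)\le E_{L,K_0}([\tau]_+)$$
for every $L$ and every $K_0>K_1$. Taking $\tau=\cos(2\pi x_1)-b$ proves the example in Section IV.

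### H. Rigidity of Random Shallow Teachers

Regard each $\tau_i$ in (3) as a Laurent polynomial in $z_k=e^{2\pi\mathrm ix_k}$. Almost surely the following hold.

- Each $\tau_i$ is irreducible, and its exponents in each variable reach both $-K_1$ and $K_1$.
- Zero is a regular value of each $\tau_i$.
- No two of the $\tau_i$ are proportional.

For the first property, Bertini's theorem with $d\ge2$ [16, II.8.18 and III.7.9.1] places the exceptions in a proper complex algebraic subset. Such a subset meets the real form $\mathcal T_{K_1}$ in a null set. The second property follows from Sard's theorem by varying the constant term.

Let $Y_i=\{\tau_i=0\}$. If a trigonometric polynomial $\sigma$ vanishes on a nonempty relatively open subset of $Y_i$, then $\tau_i$ divides $\sigma$ (compare [17] for $d=2$). Indeed, $Y_i$ is locally the graph of a real-analytic function, so $\sigma$ vanishes on an open part of the irreducible complex hypersurface. The Nullstellensatz then applies.

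**Lemma 7.** *Let $K_1\le K_0<2K_1$. Suppose $f=\sum_jb_j[\sigma_j]_+$ is a finite or countable sum with $\sigma_j\in\mathcal T_{K_0}$, $\|\sigma_j\|=1$ and $\sum_j|b_j|<\infty$. Then the sets $J_i=\{j:\tau_i\text{ divides }\sigma_j\}$ are disjoint, and*
$$a_i\tau_i=\sum_{j\in J_i}\epsilon_jb_j\sigma_j\qquad\text{for some }\epsilon_j\in\{0,\pm1\}.$$
*In particular $\sum_{j\in J_i}|b_j|\ge|a_i|$.*

*Proof.* Disjointness holds because a nonzero multiple of $\tau_i\tau_{i'}$ has bandwidth at least $2K_1$.

Let $w(x)$ be the coefficient vector of the polynomial
$$\sum_jb_j1_{\sigma_j(x)>0}\,\sigma_j-\sum_ia_i1_{\tau_i(x)>0}\,\tau_i\in\mathcal T_{K_0}.$$
Then $w(x)^\top\gamma(x)=0$ for all $x$. A nonzero $\sigma\in\mathcal T_{K_0}$ changes sign at most $2K_0$ times on each axis-parallel circle. So $\partial_k1_{\sigma>0}$ is a measure of mass at most $2K_0$, carried by the null set $\{\sigma=0\}$. Hence $\partial_kw$ is a finite singular measure.

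If $w^\top\partial^\alpha\gamma=0$ almost everywhere, differentiating and taking absolutely continuous parts gives $w^\top\partial_k\partial^\alpha\gamma=0$ almost everywhere. By induction, for almost every $x$ the polynomial $w(x)^\top\gamma(\cdot)$ vanishes to infinite order at $x$. So $w(x)=0$ for almost every $x$.

By Baire's theorem there is an $x_0\in Y_i$ at which no $\sigma_j$ with $j\notin J_i$ and no $\tau_{i'}$ with $i'\ne i$ vanishes. Approach $x_0$ from each side of $Y_i$ through points where $w=0$, passing to subsequences along which all the indicators converge. Subtracting the two limits gives the identity. ∎

### I. Proof of Theorem 3

(a) Lemma 7 gives $E_{1,K_0}(f)=\sum_i|a_i|$, whereas $\bar E_{1,K_0}(f)\le\sum_i|a_i|\,\|[\tau_i]_+\|_{(K_0)}$. So there is a gap as soon as one unit satisfies the hypothesis of Lemma 6.

The unit-norm polynomials with $\tau(0)>0$ and $\tau<0$ on $\{|x_1|\ge r\}$ form a nonempty open subset of the sphere. Each $\tau_i$ falls in this set independently with a fixed positive probability. Apply Lemma 1.

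(b) Put $p=q/2<1$. After optimal rescaling, the penalty is $\sum_j|b_j|^p$ with $\|\sigma_j\|=1$. By Lemma 7, every representation of $f$ costs at least $\sum_i|a_i|^p$. If the claim fails, then for every $n$ there is a network $g_n=\sum_jb_{n,j}[\sigma_{n,j}]_+\ne f$ with
$$P_ng_n=P_nf,\qquad\sum_j|b_{n,j}|^p\le\sum_i|a_i|^p.$$
Pad with zeros and sort the weights by size, so that $|b_{n,j}|\le Cj^{-1/p}$, a summable bound. Along a subsequence, $b_{n,j}\to b_j$ and $\sigma_{n,j}\to\sigma_j$ for each $j$. Then $\sum_jb_j[\sigma_j]_+=f$ and $\sum_j|b_j|^p\le\sum_i|a_i|^p$.

By Lemma 7 and strict subadditivity of $t^p$, exactly $W$ of the $b_j$ are nonzero, one in each $J_i$. After relabeling the teacher's units, $|b_i|=|a_i|$ and $\sigma_i=\pm\tau_i$ for $i\le W$. Also $T_n=\sum_{j>W}|b_{n,j}|\to0$.

Define $\Phi(\xi)=\sum_{i\le W}\operatorname{sign}(b_i)[\xi_i]_+$. Put $\xi^*_i=|b_i|\sigma_i$ and $\xi^n_i=|b_{n,i}|\sigma_{n,i}$, so that $\Phi(\xi^*)=f$ and $\xi^n\to\xi^*$. Since each $Y_i$ is null, $\Phi:\mathcal T_{K_0}^W\to L^2$ is differentiable at $\xi^*$, with derivative
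$$D\Phi(\zeta)=\sum_i\operatorname{sign}(b_i)1_{\xi^*_i>0}\,\zeta_i.$$
This map is injective. Near a point of $Y_i$ lying on no other $Y_{i'}$, it equals two polynomials on the two sides of $Y_i$, and they differ by $\pm\zeta_i$. By finite dimensionality, $P_{n_0}D\Phi$ is injective for some $n_0$.

For large $n$ we therefore have
$$\|\xi^n-\xi^*\|\le C\|P_{n_0}(\Phi(\xi^n)-f)\|\le CT_n.$$
It follows that
$$\sum_i|a_i|^p\ge\sum_i\|\xi^n_i\|^p+T_n^p\ge\sum_i|a_i|^p-C'T_n+T_n^p.$$
Since $p<1$, this forces $T_n=0$ for large $n$. Then $\xi^n=\xi^*$ and $g_n=f$, a contradiction. ∎

### J. Proof of Theorem 4

*Exact cost.* Put $\omega(\sigma)=\|P_{K_0}[\sigma]_+\|-\int[\sigma]_+\ge0$. If $\sigma\in\mathcal T_{K_0}$ changes sign, then $[\sigma]_+$ and $\sigma$ have positive covariance. So $P_{K_0}[\sigma]_+$ is nonconstant, and $\omega(\sigma)>0$.

Since $K_0=K_1$, the units indexed by $J_i$ in Lemma 7 are $\pm\tau_i$. For every $K\ge K_0$, any representation of $f$ therefore has modified cost at least
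$$\sum_j|b_j|\Big(\int[\sigma_j]_++\omega(\sigma_j)\Big)\ge\Big|\int f\Big|+\sum_i\min\{\omega(\tau_i),\omega(-\tau_i)\}.$$
The last summands are independent, identically distributed, bounded and positive. Their sum exceeds $cW$ with probability at least $1-e^{-cW}$, for some $c=c(d,K_0)>0$.

*Relaxed cost.* Fix a smooth even $\psi$ supported in $(-1,1)^d$ with $\psi(0)=1$. Let $Q_n$ be the Fourier multiplier $\psi(k/n)$, and put $D_j=Q_{2^j}-Q_{2^{j-1}}$. Then $f=\int f+\sum_{j\ge1}D_jf$ uniformly, and $D_jf\in\mathcal T_{2^j}$. Since $\eta(\sigma)\le\|[\sigma]_+\|$ for every $K$, Lemma 4(a) bounds the relaxed modified cost by
$$\Big|\int f\Big|+X,\qquad X=C\sum_j2^{jd/2}\|D_jf\|_1.$$

Each $\phi=[\tau_i]_+$ is the maximum of two functions with bounded Hessians. Its second difference $\phi(x+y)+\phi(x-y)-2\phi(x)$ is therefore at least $-C|y|^2$. This difference has integral zero in $x$, so its $L^1$ norm is at most $2C|y|^2$. The kernel of $Q_n$ is even, so $\|\phi-Q_n\phi\|_1\le Cn^{-2}$. Hence $\|D_jf\|_1\le CW4^{-j}$.

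The law of $\tau_i$ is translation invariant, and $D_j$ annihilates constants. The variables $D_j[\tau_i]_+(x)$ are thus independent over $i$, uniformly bounded and centered. So also $\mathbb E\|D_jf\|_1\le C\sqrt W$. For $d\le3$,
$$\mathbb EX\le C\sum_j2^{jd/2}\min\{W4^{-j},\sqrt W\}\le CW^{1/2+d/8}.$$
By Markov's inequality, $X<cW$ except with probability $CW^{-(4-d)/8}$. Neither of the two events depends on $K$. On their intersection there is a cost gap for every $K\ge K_0$, and Lemma 1 applies with $M=(2K+1)^d$. ∎
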